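\documentclass[10pt]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}{Example}

\def\real{{\mathbb R}}
\def\zed{{\mathbb Z}}
\def\tor{{\mathbb T}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\ee{{\mathbf e}}
\def\E{{\mathcal E}}
\def\T{{\mathcal T}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\vol{\operatorname{vol}}

\begin{document}

\title[Optimal integer sensing matrices]{Optimal integer sensing matrices for near-maximal sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest number $d$ of columns in an integer matrix with $n$ rows and sup-norm at most $k$, every $\ell$ columns of which are linearly independent. For fixed $k$ we prove that $d \sim (2k+1)^{n-\ell+1} n$, uniformly for as long as this quantity stays below $n^{3/2}$ by a power of $\log n$. It follows that $d/n \to \infty$ if and only if $n-\ell \to \infty$. Super-linear growth was obtained by Fukshansky and Hsu for $\ell = o(\log n)$, and by Ferber, Sah, Sawhney and Zhu for $\ell \leq (1-\delta)n$. We also determine $\log (d/\ell)$ within a factor of $2+o(1)$ for all large $\ell$. The proof is probabilistic and rests on a description of the kernel of a random integer matrix acting on a torus.
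\end{abstract}

\maketitle

\section{Introduction and main results}
\label{intro}

Let $2 \leq \ell \leq n$. An $n \times d$ integer matrix $A$ is called a sensing matrix for $\ell$-sparse vectors if every set of at most $\ell$ of its columns is linearly independent. An integer signal $x$ with at most $\ell/2$ nonzero coordinates can then be recovered from $Ax$, even if each measurement carries an error smaller than $1/2$. We write $|\cdot|$ for the sup-norm of a vector or a matrix, and $d_k(n,\ell)$ for the largest number of columns of such a sensing matrix with $|A| \leq k$. Fukshansky and Hsu \cite[Theorem~1.1]{FH} proved that for large $n$ and $\ell \leq n-1$,
\begin{equation}
\label{FH_bnd}
d_2(n,\ell) \geq \left( \frac{n+2}{2} \right)^{1+\frac{2}{3\ell-2}},
\end{equation}
which is super-linear in $n$ when $\ell = o(\log n)$. Throughout the paper the integer $k \geq 1$ is fixed, all implied constants may depend on it, and
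$$q = 2k+1, \qquad r = n-\ell+1.$$
Our main result is an asymptotic formula in which $r$ is allowed to grow with $n$.

\begin{thm} \label{main} As $n \to \infty$, uniformly over all $\ell \leq n$ with $q^{r} \leq \sqrt{n}/\log^{31} n$,
$$d_k(n,\ell) = \left( 1 + O\left( \frac{\log n}{\sqrt{n}} \right) \right) (2k+1)^{n-\ell+1}\, n.$$
\end{thm}

\noindent
Since $d_k(n,\ell)$ is nonincreasing in $\ell$, this settles when super-linear growth is possible. For every $k \geq 1$ and every sequence $\ell = \ell(n)$,
$$d_k(n,\ell)/n \to \infty \quad \Longleftrightarrow \quad n-\ell \to \infty.$$
It also gives $d_k(n,\ell) \geq n^{3/2}/\log^{32} n$ for large $n$ and all $\ell \leq n - \frac12 \log_q n$. In the setting $k=2$ of~\eqref{FH_bnd}, each unit of sparsity given up multiplies the optimal number of columns by $5+o(1)$, until this number reaches $n^{3/2-o(1)}$.

Let us compare this with earlier work. Bshouty and Mazzawi~\cite{BM} showed that $O(\ell + \ell \log(d/\ell)/\log \ell)$ rows with entries $0,1$ suffice, which is the right order of magnitude but says nothing when $\ell/n$ is close to $1$. The closest result to ours is due to Ferber, Sah, Sawhney and Zhu~\cite{FSSZ}. For fixed $0<\delta<1$ and $\ell = (1-\delta)n$, they proved that the threshold for a random $\pm 1$ matrix to be a sensing matrix is $d = n^{1+\frac{1}{2(1-\delta)}+o(1)}$. Thus they reach $n^{3/2}$ columns at a cost of $\delta n$ in sparsity. By Theorem~\ref{main}, the optimal cost of $n^{1+\gamma}$ columns is $\gamma \log_q n + O(1)$ for each fixed $0 < \gamma < 1/2$. For $\ell = n$, the papers~\cite{FNS} and~\cite{KS} place $d_k(n,n)/n$ between constant multiples of $\sqrt{k}$ and $k \sqrt{\log (2k)}$ for large $n$, and a union bound with the singularity estimates of~\cite{JSS} or~\cite{HSW} raises the lower bound to $q/e-o(1)$. A logarithmic defect also appears in the work of Rudelson~\cite{rudelson}, who bounded the corank of all maximal square submatrices of a wide Bernoulli matrix by $O(\log d)$. A bound on the corank, however, does not exclude dependent sets of $\ell$ columns.

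The lower bound in Theorem~\ref{main} is a special case of a statement that covers all large $\ell$. By a random vector or matrix we mean, unless stated otherwise, one with independent entries uniformly distributed on $\{-k,\dots,k\}$.

\begin{thm} \label{lower} There is a constant $C_0 = C_0(k)$ with the following property. Let
$$d = \left\lfloor \ell \cdot \min \left\{ \left( 1 - \frac{C_0 \log \ell}{\sqrt{\ell}} \right) q^{r},\ \left( \frac{\sqrt{\ell}}{\log^{30} \ell} \right)^{n/\ell} \right\} \right\rfloor.$$
Then a random $n \times d$ matrix is a sensing matrix for $\ell$-sparse vectors with probability tending to $1$ as $\ell \to \infty$, uniformly in $n \geq \ell$.
\end{thm}

\noindent
By monotonicity, this gives a bound exponential in $n$ when $\ell$ is bounded. Hence for large $n$ the bound~\eqref{FH_bnd} is improved for every $2 \leq \ell \leq n-1$, already with entries $0, \pm 1$. In the other direction, two standard arguments of coding theory, the Plotkin bound~\cite{plotkin} and the volume bound, give the following.

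\begin{prop} \label{upper} There is a constant $C = C(k)$ such that for $q < \ell \leq n$,
$$d_k(n,\ell) \leq \ell \cdot \min \left\{ \left( 1 - \frac{q}{\ell} \right)^{-r} q^r,\ (C \ell)^{\frac{n}{\ell-1}} \right\}.$$
\end{prop}

\noindent
Together, these bounds determine $\log (d_k(n,\ell)/\ell)$ within a factor of $2+o(1)$ as $\ell \to \infty$. Two limitations should be noted. We do not remove this factor of $2$ outside the range of Theorem~\ref{main}, and for $\ell = (1-\delta)n$ our exponent is the one in~\cite{FSSZ}. Also, our matrices are random, whereas those of~\cite{FH} are deterministic.

A union bound alone cannot prove Theorem~\ref{main}. There are roughly $(e q^r)^{\ell}$ sets of $\ell$ columns, and the event that $r$ given rows vanish on such a set already has probability $q^{-r\ell}$. We treat short relations among the rows separately, and show that a long relation costs an additional factor of $q^{-\ell+o(\ell)}$ (Proposition~\ref{torsion}). This is enough because $q > e$. To let $q^r$ approach $\sqrt{n}$, we need control of kernel vectors down to the scale $q^{-n+o(n/\log n)}$, with exceptional probability only $n^{-(1/2-o(1))n}$. This is Proposition~\ref{regular}, our main tool.

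The proof of that proposition builds on the least common denominator of Rudelson and Vershynin~\cite{RV} and on Tikhomirov's inversion of randomness~\cite{tikhomirov}, including his device of passing to the first scale at which anticoncentration fails. High moments of Fourier transforms were used in this framework by Hu, Song and Wu~\cite{HSW}, whose averaging theorem reaches a finer scale than ours, with exceptional probability $e^{-Mn}$ for fixed $M$. Section~\ref{fourier} contains our Fourier estimates, Section~\ref{kernels} applies them to kernels, and Section~\ref{matrices} proves the results stated above.
\bigskip

\section{Fourier sums on the torus}
\label{fourier}

The letters $C,c$ denote positive constants that depend only on $k$ and may change from line to line. We use two classical facts. The first is Odlyzko's bound~\cite{odlyzko}: if $v$ has $M$ independent coordinates in a field, each taking any given value with probability at most $\beta$, then for every subspace $V$,
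\begin{equation}
\label{odl}
\PP(v \in V) \leq \beta^{M - \dim V}.
\end{equation}
The second is the Littlewood--Offord inequality~\cite{erdos}, \cite{rogozin}: if $u$ is a random vector and a real vector $x$ has $s \geq 1$ nonzero coordinates, then
\begin{equation}
\label{LO}
\PP(u \cdot x = 0) \leq C/\sqrt{s}.
\end{equation}

Let $\tor = \real/\zed$, write $\|\alpha\|$ for the distance from $\alpha$ to $\zed$, and put $\ee(\alpha) = \exp(2\pi \sqrt{-1}\, \alpha)$. The Haar probability measure on a torus is denoted by $\vol$.

\begin{lem} \label{moment} Let $v \in \zed^M$, $M \geq 0$, have independent symmetric coordinates, each taking any given value with probability at most $1/q$, and let $\Psi(\theta) = \EE\, \ee(v \cdot \theta)$. Let $\T \subset \zed$ be finite, $c_t \in [-1,1]$, $\Lambda \geq 1$, and let $m \geq 2$ be even. Then
$$\Big| \sum_{t \in \T} c_t \Psi(t\theta) \Big| \leq \Lambda \left( 1 + q^{m-M} \#\T \right)$$
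for all $\theta \in \tor^M$ outside a set of measure at most $\Lambda^{-m}$.
\end{lem}

\proof
The sum is real. Let $v_1,\dots,v_m$ be independent copies of $v$, and let $X$ be the number of $i$ for which $v_i$ lies in the span of $v_1,\dots,v_{i-1}$. A solution of $\sum t_i v_i = 0$ is determined by its entries at these $X$ indices. By orthogonality of characters,
$$\int \Big( \sum_{t \in \T} c_t \Psi(t\theta) \Big)^m d\theta \leq \EE\, \# \Big\{ (t_1,\dots,t_m) \in \T^m : \sum_i t_i v_i = 0 \Big\} \leq \EE\, (\#\T)^X.$$
Exposing the $v_i$ in order and using~\eqref{odl}, we bound the last expectation by $(1+q^{m-M}\#\T)^m$. Now apply Markov's inequality.
\endproof

Let $N$ be a large integer, and set
\begin{equation}
\label{param}
L = \log N, \quad m = 2 \left\lfloor \frac{N}{2L^7} \right\rfloor, \quad a = \frac{L^{12}}{\sqrt{N}}, \quad H = H(N) = q^{N-4m}.
\end{equation}
For $\theta \in \tor^N$, let $\theta_1^* \geq \dots \geq \theta_N^*$ be the numbers $\|\theta_i\|$ in nonincreasing order, and put $|\theta|_* = \theta_{m+1}^*$. Adding $h \in \real^N$ to $\theta$ changes $|\theta|_*$ by at most $|h|$. For a random vector $u \in \zed^N$, let
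$$\Phi(\theta) = \EE\, \ee(u \cdot \theta) = \prod_{i=1}^N f(\theta_i), \qquad f(\alpha) = \frac{1}{q} \sum_{j=-k}^k \ee(j\alpha).$$
Since $|f(\alpha)| \leq (q-2+2|\cos \pi \alpha|)/q \leq \exp(-c\|\alpha\|^2)$, we have
\begin{equation}
\label{decay}
|\Phi(\theta)| \leq \exp(-cL^{17}) \quad \text{whenever } |\theta|_* \geq a.
\end{equation}
For an integer $D \geq 1$, let $F_D(\alpha) = D^{-1} |\sum_{t=0}^{D-1} \ee(t\alpha)|^2$ be the Fej\'er kernel, and define
\begin{equation}
\label{psi}
\psi_D(\theta) = \EE\, F_D(u \cdot \theta) = 1 + 2 \sum_{t=1}^{D-1} \left( 1 - \frac{t}{D} \right) \Phi(t\theta).
\end{equation}
This sum may have exponentially many terms, so~\eqref{decay} does not bound it. We show that it is nevertheless close to $1$, with very rare exceptions.

\begin{lem} \label{rare} For $1 \leq D \leq H$, let $\X_D$ be the set of $\theta \in \tor^N$ such that $|t\theta|_* \geq a$ for all integers $1 \leq t < D$ and $\psi_D(\theta) \geq 1 + \frac{1}{2N}$. Then $\vol \X_D \leq \exp(-NL^2/2)$.
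\end{lem}

\proof
Put $\Lambda = \exp(L^9)$, $\eta = \Lambda^{-2}$ and $g = \lfloor N/m \rfloor - 2$, so that $g \leq 2L^7$ and $N-3m < gm \leq N-2m$. Fix $g$ disjoint blocks of $m$ coordinates, and let $\Phi_b(\theta)$ be the product of the $f(\theta_i)$ over the $b$-th block. Given $\theta$, partition $\{1,\dots,D-1\}$ into sets $\T_1,\dots,\T_{g+1}$ as follows: $t \in \T_b$ if $b$ is the first index with $|\Phi_b(t\theta)| \leq \eta$, and $t \in \T_{g+1}$ if there is no such index. Then
$$\#\T_b \leq \eta^{-2g} \sum_{t=1}^{D-1} \prod_{j<b} \Phi_j(t\theta)^2.$$
The function $\prod_{j<b} \Phi_j^2$ is the characteristic function of the difference of two independent random vectors in $\zed^{(b-1)m}$, so Lemma~\ref{moment} applies to it. Hence, outside a set of measure $(g+1)\Lambda^{-m}$, for all $b \leq g+1$,
\begin{equation}
\label{Tb}
\#\T_b \leq E \left( 1 + q^{N-(b+2)m} \right), \quad \text{where } E = \Lambda \eta^{-2g} \leq \exp(CL^{16}).
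\end{equation}
In particular $\#\T_{g+1} \leq 2E$. If $|t\theta|_* \geq a$ for $1 \leq t < D$, then by~\eqref{decay} the terms with $t \in \T_{g+1}$ contribute $o(1/N)$ to~\eqref{psi}.

Now let $b \leq g$, and fix the coordinates of $\theta$ in the first $b$ blocks. They determine $\T_b$ and the numbers
$$c_t = \eta^{-1} \left( 1 - \frac{t}{D} \right) \prod_{j \leq b} \Phi_j(t\theta) \in [-1,1], \qquad t \in \T_b.$$
There remain $M = N-bm \geq 2m$ coordinates. If~\eqref{Tb} holds for this $b$, then $q^{m-M} \#\T_b \leq 2Eq^{-m} \leq 1$. Apply Lemma~\ref{moment} in the remaining coordinates. By Fubini's theorem, outside a further set of measure $\Lambda^{-m}$,
$$\Big| \sum_{t \in \T_b} \left( 1 - \frac{t}{D} \right) \Phi(t\theta) \Big| \leq 2\eta\Lambda = \frac{2}{\Lambda}.$$
As $g/\Lambda = o(1/N)$, the set $\X_D$ is contained in the union of the exceptional sets. Their total measure is at most $(2g+1)\Lambda^{-m} \leq \exp(-NL^2/2)$.
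\endproof

We also need to know how $\psi_D$ behaves under perturbation. Define
$$w_D(\theta) = D \cdot \EE \left( 1 + D \|u \cdot \theta\| \right)^{-2}.$$

\begin{lem} \label{stable} There is a constant $C_1$ such that if $\psi_j(\theta) \leq 3$ for all $j \leq D$ and $|h| \leq 1/(DN^3)$, then
$$w_D(\theta+h) \leq C_1, \qquad |\psi_D(\theta+h) - \psi_D(\theta)| \leq C_1/N^2.$$
\end{lem}

\proof
We have $F_j \geq 0$, and $F_j(\alpha) \geq 4j/\pi^2$ for $\|\alpha\| \leq 1/(2j)$. Therefore $\PP(\|u \cdot \theta\| \leq \tau) \leq C\tau$ for all $\tau \geq 1/D$, and summing over dyadic $\tau$ gives $w_D(\theta) \leq C$. Since $|u \cdot h| \leq k/(DN^2)$, the first bound follows. The sum $\sum_{t=0}^{D-1} \ee(t\alpha)$ is $O(D/(1+D\|\alpha\|))$, and by partial summation its derivative is $O(D^2/(1+D\|\alpha\|))$. Hence $|F_D'(\alpha)| \leq CD^2 (1+D\|\alpha\|)^{-2}$. By the mean value theorem, $|\psi_D(\theta+h) - \psi_D(\theta)| \leq C w_D(\theta)/N^2$.
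\endproof
\bigskip

\section{Kernels of random matrices}
\label{kernels}

For an integer matrix $B$ with $N$ columns and for $\theta \in \tor^N$, put
$$K(B) = \{ \xi \in \tor^N : B\xi = 0 \}, \qquad \rho(\theta) = \PP(u \cdot \theta = 0 \text{ in } \tor).$$
Note that $\rho(\theta) \leq \rho(t\theta)$ for every integer $t$. With the parameters~\eqref{param}, call $\theta$ \emph{small} if $|\theta|_* < 3a$, and \emph{sparse} if it has at most $N/L^3$ nonzero coordinates. We say that $B$ is \emph{regular} if every $\theta \in K(B)$ has the following two properties.
\begin{enumerate}
\item[(R1)] If $1 \leq D \leq H$ and no multiple $t\theta$ with $1 \leq t < D$ is small, then $\rho(\theta) \leq (1+1/N)/D$.
\item[(R2)] If $\theta$ is small and not sparse, then its order in $\tor^N$ is at least $H$ (possibly infinite), and $\rho(\theta) \leq 2/H$.
\end{enumerate}

\begin{prop} \label{regular} For large $N$, a random matrix with $N$ columns and at least $N-1$ rows fails to be regular with probability at most $(L^{25}/\sqrt{N})^N$.
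\end{prop}

\proof
Adding rows shrinks the kernel, so assume that $B$ has exactly $N-1$ rows $b_1,\dots,b_{N-1}$. Put $R(\theta) = \frac{1}{N} \sum_i \|b_i \cdot \theta\|$. If $D \leq H$ and $\theta$ is a fixed point with $w_D(\theta) \leq C_1$, then
$$\PP\left( R(\theta) \leq 2k/D \right) \leq e^{2kN} \left( \EE\, e^{-D\|u \cdot \theta\|} \right)^{N-1} \leq (C/D)^N,$$
where we used $e^{-x} \leq C(1+x)^{-2}$ and $D \leq q^N$. Thus for every fixed measurable $\Y \subseteq \tor^N$,
\begin{equation}
\label{volume}
\EE \vol \left\{ \theta \in \Y : w_D(\theta) \leq C_1,\ R(\theta) \leq 2k/D \right\} \leq (C/D)^N \vol \Y.
\end{equation}

\emph{Step 1: property} (R1). Let $\E_1$ be the event that for some $\theta \in \tor^N$ and $D \leq H$,
$$R(\theta) \leq k/D, \qquad |t\theta|_* \geq 2a \text{ for } 1 \leq t < D, \qquad \psi_D(\theta) > 1+1/N.$$
Given such a $\theta$, choose $D$ minimal. The first two conditions persist when $D$ decreases, so $\psi_j(\theta) \leq 1+1/N$ for $j < D$. By~\eqref{psi} we have $\psi_1 = 1$ and $|\psi_D - \psi_{D-1}| \leq 1$, so $\psi_D(\theta) \leq 3$. By Lemma~\ref{stable}, every point $\theta+h$ with $|h| \leq 1/(DN^3)$ lies in $\X_D$ and satisfies $w_D \leq C_1$. It also satisfies $R \leq 2k/D$. These points form a set of measure at least $(DN^3)^{-N}$. Markov's inequality, \eqref{volume} and Lemma~\ref{rare} give
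$$\PP(\E_1) \leq \sum_{D \leq H} (DN^3)^N (C/D)^N \exp(-NL^2/2) \leq N^{-N}.$$
Since $\rho(\theta) \leq \psi_D(\theta)/D$, property (R1) holds outside $\E_1$.
\smallskip

\emph{Step 2: rapidly decaying vectors.} Let $\E_2$ be the event that some non-sparse $\theta \in K(B)$ satisfies $\theta_{i+m}^* < \theta_i^*/2$ for all $1 \leq i \leq N/L^3-m$. Lift such a $\theta$ to $[-1/2,1/2]^N$. Then $z = B\theta$ is an integer vector with $|z| \leq kN$. At the cost of a factor $N!\,(2kN+1)^N$ in probability, we may fix $z$ and assume that $|\theta_1| \geq \dots \geq |\theta_N|$.

Put $J = \lceil L^2 \rceil$ and $i_j = 1 + (j-1) m \lceil 10L \rceil$, so that $i_{J+1} \leq N/L^3$. For $j \leq J$ we have $\theta_{i_j} \neq 0$ and $|\theta_{i_{j+1}}| \leq N^{-6} |\theta_{i_j}|$. Let $V_j$ be the span of $z$ and the columns of $B$ with indices $i < i_{j+1}$, $i \neq i_j$. Dividing $z = B\theta$ by $\theta_{i_j}$, we obtain
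\begin{equation}
\label{near}
\text{column $i_j$ of $B$ is within $kN^{-5}$ of $V_j$ in the sup-norm.}
\end{equation}
Let $s = \dim V_j \leq N/L^3$. An $s \times s$ minor of largest absolute value in a basis matrix of $V_j$ selects $s$ coordinates. By Cramer's rule, every other coordinate on $V_j$ is a combination of these with coefficients in $[-1,1]$. Two integer vectors that are within $kN^{-5}$ of $V_j$ and agree in the selected coordinates therefore differ by at most $2k(s+1)N^{-5} < 1$, and so are equal. Conditionally on the columns defining $V_j$, the event~\eqref{near} thus has probability at most $q^{s-(N-1)} \leq q^{-N/2}$. These columns determine the events~\eqref{near} for smaller $j$. Hence
$$\PP(\E_2) \leq N!\,(2kN+1)^N q^{-JN/2} \leq N^{-N}.$$

\emph{Step 3: property} (R2). Suppose that neither $\E_1$ nor $\E_2$ occurs, and let $\theta \in K(B)$ be small and not sparse. There is an $i \leq N/L^3-m$ with $0 < \theta_i^*/2 \leq \theta_{i+m}^* < 3a$. Choose an integer $t_0$ with $3a \leq t_0 \theta_{i+m}^* < 6a$, and put $\xi = t_0\theta \in K(B)$. Then $\|\xi_j\| \leq 12a$ for all but $i-1$ indices $j$, and $\|\xi_j\| \in [3a,12a]$ for at least $m+1$ indices. In particular, $t\xi$ is not small for $1 \leq t \leq 1/(24a)$.

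If no $t\xi$ with $1 \leq t < H$ is small, then $\xi$, and hence $\theta$, has order at least $H$, and (R1) gives $\rho(\theta) \leq \rho(\xi) \leq 2/H$. So if (R2) fails for $\theta$, the least $D \geq 1$ for which $D\xi$ is small satisfies $1/(24a) < D < H$.

In that case, let $h$ be uniform in the cube $|h| \leq 1/(D\sqrt{N})$. By the Cauchy--Schwarz inequality, the mean of each $|b_j \cdot h|$ is at most $k/(\sqrt{3}D)$. Hence $R(\xi+h) \leq k/D$ on at least a third of the cube. Also $|t(\xi+h)|_* \geq 2a$ for $1 \leq t < D$. As $\E_1$ does not occur, on this part of the cube we have $\psi_j(\xi+h) \leq 1+1/N$ for all $j \leq D$, and so $w_D(\xi+h) \leq C_1$ by Lemma~\ref{stable}. Moreover, $\xi+h$ lies in the set $\Y_D$ of points having all but at most $N/L^3$ coordinates in
$$U_D = \{ \alpha \in \tor : \|\alpha\| \leq 13a,\ \|D\alpha\| \leq 4a \}.$$
Since $D > 1/(24a)$, we have $\vol U_D \leq (26aD+2) \cdot 8a/D \leq Ca^2$. Therefore
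$$\vol \Y_D \leq 2^N (Ca^2)^{N-N/L^3} \leq (Ca^2)^N.$$
By~\eqref{volume} and Markov's inequality, the probability that (R2) fails outside $\E_1 \cup \E_2$ is at most
$$\sum_{1/(24a) < D < H} 3 (D\sqrt{N})^N (C/D)^N (Ca^2)^N \leq \left( CL^{24}/\sqrt{N} \right)^N.$$
Adding the three estimates completes the proof.
\endproof

Next we bound the probability of large torsion. The idea of considering only the primes that divide an already exposed determinant is taken from Nguyen and Wood~\cite{NW}. For the rest of the paper we change notation and put
$$L = \log \ell, \qquad \mu = \lfloor \ell/L^3 \rfloor, \qquad T_0 = \lfloor q^{\ell - \ell/L} \rfloor.$$
The words small, sparse and regular always refer to the dimension at hand. For large $\ell$ we have $T_0 \leq H(\ell-1)$ and $T_0 \leq H(\ell)/\ell$.

\begin{prop} \label{torsion} A random $(\ell-1) \times \ell$ matrix $B$ has all of the following properties with probability at most $q^{-\ell+o(\ell)}$:
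\begin{enumerate}
\item[(i)] every maximal minor of $B$ is nonzero;
\item[(ii)] every $\mu$ columns of $B$ are linearly independent modulo every prime;
\item[(iii)] $K(B^{\top})$ contains an element of order at least $T_0$.
\end{enumerate}
\end{prop}

\proof
Assume (i)--(iii). The group $K(B^{\top})$ is finite. Choose an element $\theta$ in it whose order is least possible subject to being at least $T_0$, and let $p$ be a prime dividing this order. Then $p\theta$ has order less than $T_0$. The $\ell$ columns of $B$ are dependent modulo $p$, so one of them is a combination of the others modulo $p$. At the cost of a factor $\ell$ in probability, assume it is the last one:
$$B = (B'\ u), \qquad u = B'y + pz, \qquad y,z \in \zed^{N}, \quad N = \ell-1.$$

Let $G = K(B'^{\top})$, a group of order $|\det B'| \leq (k\ell)^{\ell}$. Call a pair $(p',Z)$ admissible if $p'$ is a prime, $Z$ is a cyclic subgroup of $G$ of order less than $T_0$, and some $\omega \in G$ of order at least $T_0$ satisfies $p'\omega \in Z$. For each admissible pair fix one such $\omega$, depending only on $B'$. The prime $p'$ must divide $\#G$, which leaves at most $\ell^2$ choices for it. The pair $(p,\langle p\theta \rangle)$ is admissible, and for its representative, $u \cdot \omega = z \cdot p\omega$ is an integer multiple of $z \cdot p\theta = u \cdot \theta = 0$. Thus $u$ annihilates one of the representatives.

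Call $B'$ good if it is nonsingular, satisfies (ii), and both $B'$ and $B'^{\top}$ are regular. By Proposition~\ref{regular}, regularity fails with probability $o(q^{-\ell})$. Let $\nu(B')$ be the number of cyclic subgroups of $G$ of order less than $T_0$. Since $u$ is independent of $B'$, it suffices to prove that
\begin{equation}
\label{rho_bnd}
\rho(\omega) \leq 2(k\ell)^{\mu}/T_0 = q^{-\ell+o(\ell)}
\end{equation}
whenever $B'$ is good and $\omega \in G$ has order at least $T_0$, and that
\begin{equation}
\label{nu_bnd}
\EE \left[ \nu(B')\, \mathbf{1}_{B' \text{ good}} \right] = O(\ell).
\end{equation}

To prove~\eqref{rho_bnd}, let $t \geq 1$ be least such that $t\omega$ is small. If $t \geq T_0$, use (R1) with $D = T_0$. If $t\omega$ is not sparse, then $\rho(\omega) \leq \rho(t\omega) \leq 2/T_0$ by (R2). In the remaining case $t < T_0$ and $t\omega$ has at most $\mu$ nonzero coordinates. The corresponding columns of $B'^{\top}$ are independent, so $t\omega$ is killed by a nonzero integer of absolute value at most $(k\ell)^{\mu}$, namely one of their maximal minors. Hence $t \geq T_0 (k\ell)^{-\mu}$, and we use (R1) with $D=t$.

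To prove~\eqref{nu_bnd}, note that $G \cong K(B')$ by the Smith normal form. Let $B'$ be good, and let $\xi \in K(B')$ have order $T < T_0$. No nonzero element of $K(B')$ is sparse, since a multiple of it of prime order would contradict (ii). By (R2), no $t\xi$ with $1 \leq t < T$ is small, so $\rho(\xi) \leq (1+1/N)/T$ by (R1). There are at most $T^N$ points $\xi$ of order $T$ in $\tor^N$, and each lies in $K(B')$ with probability $\rho(\xi)^N$. Thus the expected number of elements of order $T$ in $K(B')$, counted only when $B'$ is good, is at most $(1+1/N)^N \leq e$. A cyclic group of order $T$ has $\varphi(T)$ generators, where $\varphi$ is Euler's function. The left side of~\eqref{nu_bnd} is therefore at most $e \sum_{T<T_0} 1/\varphi(T) = O(\log T_0) = O(\ell)$.
\endproof
\bigskip

\section{Sensing matrices}
\label{matrices}

We begin with the upper bounds.

\proof[Proof of Proposition~\ref{upper}]
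Let $A$ be an $n \times d$ sensing matrix for $\ell$-sparse vectors with $|A| \leq k$ and $d \geq \ell$. Among $n' \geq \ell$ numbers taking at most $q$ values, the proportion of equal pairs is at least $(n'/q-1)/(n'-1) \geq \beta$, where $\beta = (1-q/\ell)/q$. Hence some two rows of $A$ agree in at least $\beta d$ columns. Keep only these columns, delete one of the two rows, and repeat. After $r$ steps, at least $\beta^r d$ of the original columns satisfy $r$ independent linear equations. They lie in a subspace of dimension $\ell-1$, so $\beta^r d < \ell$. This is the first bound.

Now let $s = \lfloor \ell/2 \rfloor$. The sums of $s$ distinct columns are all different. For a uniformly chosen $s$-set of columns, each coordinate of the sum has variance at most $k^2 s$. Thus at least half of the sums lie in a Euclidean ball of radius $k\sqrt{2sn}$, which by a volume comparison contains at most $(Cs)^{n/2}$ integer points. Therefore $(d/s)^s \leq \binom{d}{s} \leq 2(Cs)^{n/2}$, and the second bound follows.
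\endproof

\proof[Proof of Theorem~\ref{lower}]
Let $A$ be a random $n \times d$ matrix and $\Delta = \sqrt{\ell}/L^{30}$. All asymptotic notation refers to $\ell \to \infty$ and is uniform in $n \geq \ell$. A \emph{circuit} is a minimal dependent set of columns. We must show that with probability $1-o(1)$ there is no circuit of size $s \leq \ell$. For such $s$,
\begin{equation}
\label{binom}
\binom{d}{s} \leq \left( \frac{e\ell}{s} \right)^s \left( \frac{d}{\ell} \right)^s \leq e^{\ell} \min \{ q^{rs}, \Delta^n \}, \qquad \log \binom{d}{s} \leq sL + \frac{nsL}{2\ell}.
\end{equation}

\emph{Step 1: short circuits.} For $s \leq \ell/L^2$ there are at most $e^{2n/L}$ sets of $s$ columns. By~\eqref{odl}, each is a circuit with probability at most $q^{-(n-s+1)}$. The total is $o(1)$.
\smallskip

\emph{Step 2: reduction to $s = \ell$ and $r < 4L$.} Let $\ell/L^2 < s \leq \ell$ and $j = n-s+1$. A \emph{base} of a circuit of size $s$ is an $(s-1) \times s$ submatrix $B$ of rank $s-1$ in its columns. The real kernel of $B$ is spanned by a vector $x$ with no zero coordinate, and the other $j$ rows, restricted to the circuit, are orthogonal to $x$. For a given set of columns, the number of possible positions of $B$ is $\binom{n}{j} \leq \min \{ 2^n, s^j \}$.

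Fix the position of $B$ and condition on its entries. By~\eqref{LO}, each other row is orthogonal to $x$ with probability at most $C/\sqrt{s}$. By Proposition~\ref{regular} and~\eqref{binom}, the expected number of circuits of size $s$ with an irregular base is at most
$$e^{\ell} \Delta^n 2^n \left( L^{25}/\sqrt{s} \right)^s \left( C/\sqrt{s} \right)^{j} \leq \left( 2e\Delta L^{26}/\sqrt{\ell} \right)^n = (2e/L^4)^n.$$
The sum over $s$ is $o(1)$, so we need only consider regular bases.

If $B$ is regular, apply (R2) to the point $x/(s|x|) \in K(B)$, which is small and not sparse. It shows that each other row is orthogonal to $x$ with probability at most $2/H(s)$. By~\eqref{param},
\begin{equation}
\label{row}
2s/H(s) \leq q^{-s(1-L^{-2})}.
\end{equation}
Hence the expected number of circuits of size $s$ with a regular base is at most
\begin{equation}
\label{count}
\binom{d}{s} q^{-sj(1-L^{-2})}.
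\end{equation}
If $j \geq 4L$, then~\eqref{binom} gives $\log \binom{d}{s} \leq 2sL + jL \leq 0.6\,sj$, so~\eqref{count} is at most $e^{-0.4\,sj}$. If $j < 4L$ and $s < \ell$, then $j \geq r+1$ and $s \geq \ell-4L$, so~\eqref{count} is at most
$$e^{\ell} q^{rs} q^{-s(r+1)+4s/L} = (e/q)^{\ell} e^{o(\ell)}.$$
As $q \geq 3$, these bounds sum to $o(1)$ over $s$.

It remains to treat $s = \ell$ when $r < 4L$, which we now assume. Then $n \leq \ell+4L$ and $d \leq \ell^2$.
\smallskip

\emph{Step 3: two typical properties.} With probability $1-o(1)$, every $\ell \times \ell$ submatrix of $A$ has a regular transpose. Indeed, the expected number of exceptions is at most
$$e^{\ell} \Delta^n 2^n \left( L^{25}/\sqrt{\ell} \right)^{\ell} \leq (2e)^n \Delta^{4L} L^{-5\ell} = o(1).$$

Also with probability $1-o(1)$, every $(\ell-1) \times \mu$ submatrix has rank $\mu$ modulo every prime. To see this, note that a submatrix violating this condition violates it for a prime at most $(k\ell)^{\mu}$: either all its maximal minors vanish, or the prime divides a nonzero one. An entry lies in a given residue class with probability at most $2/3$. By~\eqref{odl}, the probability of a violation is at most
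$$n^r d^{\mu} (k\ell)^{\mu} \mu\, (2/3)^{\ell-1-\mu} = o(1).$$

Suppose that $A$ has these two properties and has a circuit of size $\ell$. Restrict all rows to this circuit, and choose a base $B$ whose rows $b_i$ span a parallelepiped of the largest $(\ell-1)$-dimensional volume. Each of the other $r$ rows can be written as $v = \sum_i \lambda_i b_i$ with rational $\lambda_i$, and $|\lambda_i| \leq 1$ by maximality. Call this relation \emph{long} if it involves more than $\mu$ rows, counting $v$, and \emph{short} otherwise.
\smallskip

\emph{Step 4: some relation is long.} Let $T$ be the least common denominator of the $\lambda_i$ in a long relation. Then $(\lambda_i)$, reduced modulo $1$, is an element of order $T$ in $K(B^{\top})$. Let $M$ be the square matrix obtained by appending $v$ to $B$. The point
$$\frac{1}{\ell} (\lambda_1,\dots,\lambda_{\ell-1},-1) \in K(M^{\top})$$
is small, is not sparse, and has order at most $\ell T$. By (R2), $T \geq H(\ell)/\ell \geq T_0$. Thus $B$ has property (iii) of Proposition~\ref{torsion}. It has property (ii) by Step~3, and property (i) because its kernel vector has no zero coordinate.

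We now repeat the count of Step~2, using Proposition~\ref{torsion} for $B$ and~\eqref{row} for the other $r$ rows. The expected number of circuits with a regular base satisfying (i)--(iii) is at most
$$e^{\ell} q^{r\ell} \cdot q^{-\ell+o(\ell)} \cdot q^{-r\ell(1-L^{-2})} = (e/q)^{\ell} e^{o(\ell)} = o(1).$$

\emph{Step 5: all relations are short.} Here we take a union bound over the relations rather than over the circuits. Let $v_1,\dots,v_r$ be the indices of the rows outside $B$, and let $I_i$ be the set of rows involved in the $i$-th relation. Then
$$I_i \cap \{v_1,\dots,v_r\} = \{v_i\}, \qquad \#I_i \leq \mu.$$
The rows in $I_i \setminus \{v_i\}$ are independent on the circuit. So there is a set $J_i$ of $\#I_i-1$ columns such that the left kernel of the $I_i \times J_i$ submatrix is spanned by the coefficient vector $y_i$ of the relation. We regard $y_i$ as a vector in $\real^n$ with support $I_i$. All $\ell$ columns of the circuit are orthogonal to $y_1,\dots,y_r$.

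Call the data $(v_i,I_i,J_i)_{i \leq r}$ a \emph{pattern}. The number of patterns with all $\#I_i \leq \sigma$ is at most $\exp(Cr\sigma L) \leq \exp(C\sigma L^2)$. Fix a pattern and expose the columns in $J_1 \cup \dots \cup J_r$. We may assume that each of the above left kernels is a line spanned by a vector $y_i$ with support $I_i$, as otherwise the pattern does not arise. Let $X$ be the number of unexposed columns orthogonal to all the $y_i$. Conditionally, $X$ is binomial, so Chernoff's inequality gives
\begin{equation}
\label{chernoff}
\PP(X \geq x) \leq \exp \left( -\frac{(x-\EE X)^2}{2x} \right) \quad \text{for } x > \EE X.
\end{equation}
The coordinate $v_i$ occurs in $y_i$ and in no other $y_{i'}$. Hence, for each $i$, a random column $u$ is orthogonal to all of $y_1,\dots,y_r$ with probability at most
$$q^{-(r-1)}\, \PP(u \cdot y_i = 0) \leq q^{-r}.$$

By~\eqref{LO}, there is a constant $\sigma_0$ such that $\PP(u \cdot y_i = 0) \leq 1/(2q)$ when $\#I_i > \sigma_0$. If the pattern has such an $i$, then $\EE X \leq \ell/2$, whereas the circuit forces $X \geq \ell - r\mu \geq 0.9\,\ell$. By~\eqref{chernoff} this has probability at most $e^{-c\ell}$, and there are only $\exp(C\mu L^2) = e^{o(\ell)}$ patterns.

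There are at most $\exp(C\sigma_0 L^2)$ other patterns, where $C$ and $\sigma_0$ do not depend on $C_0$. For these, $\EE X \leq dq^{-r} \leq \ell - C_0 L\sqrt{\ell}$, whereas the circuit forces $X \geq \ell - 4\sigma_0 L$. By~\eqref{chernoff} this has probability at most $\exp(-C_0^2L^2/3)$. For $C_0$ large enough the total is $o(1)$, and the proof is complete.
\endproof

\proof[Proof of Theorem~\ref{main}]
The hypothesis implies $r = O(\log n)$, so $\ell = n - O(\log n)$. For large $n$,
$$q^r \leq \frac{\sqrt{n}}{\log^{31} n} \leq \left( \frac{\sqrt{\ell}}{\log^{30} \ell} \right)^{n/\ell}.$$
Thus the first term attains the minimum in Theorem~\ref{lower}. That theorem and Proposition~\ref{upper} give
$$\left( 1 - O\left( \frac{\log n}{\sqrt{n}} \right) \right) q^r n \leq d_k(n,\ell) \leq \left( 1 + O\left( \frac{\log n}{n} \right) \right) q^r n,$$
as required.
\endproof

\begin{ex} Let $k=2$ and let $n$ be large. For $d = 100n$ we have $5^2 n < d < 5^3 n$, so the largest sparsity level attainable by an $n \times d$ integer matrix with $|A| \leq 2$ is exactly $n-2$, and almost all such matrices attain it. For $d = \lfloor n^{5/4} \rfloor$, the largest attainable level is $n - \frac14 \log_5 n + O(1)$. The bound~\eqref{FH_bnd} provides these numbers of columns only for $\ell = O(\log n)$ and $\ell \leq 3$, respectively.
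\end{ex}
\bigskip

\end{document}
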